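# Tridiagonal Developments of Size $n+1$ Are Optimal for Level-$n$ Tensors in Dimension $d\ge4$, and Asymptotically Optimal in Dimension Three

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li, Lyu, Ni and Tao showed that the $n$-th level of a tensor series over $\mathbb R^d$ with non-zero radius of convergence can be recovered from its developments into real tridiagonal skew-symmetric matrices of size $n+1$. We find all pairs $(d,n)$ with $d\ge2$ for which this size is necessary. For $d\ge4$ it is necessary for every $n$. For $d=3$ it is necessary exactly when $n=2^j$ or $n=3\cdot2^j$, and size $n-o(n)$ is necessary in general. For $d=2$ it is necessary only when $n\le2$, and the least size lies between $n/5-O(\log n)$ and $3n/4+O(1)$. The asymptotic bound in dimension three combines a dimension count with Newhouse's gap lemma.

As an application, the same lower bounds hold for recovering the expected signature of a random piecewise linear path from finitely many derivatives, at the origin, of its restricted path characteristic function.

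## 1. Introduction

Chevyrev and Lyons [4] proved that the law of a random signature is determined by its expected unitary developments. Methods based on this fact, such as [8], work with matrices of a fixed size, so it matters how much information a given size carries.

Li, Lyu, Ni and Tao [6] showed that a very sparse family suffices to recover a tensor series. Their family is the space $\mathfrak t(k,\mathbb R)$ of real skew-symmetric $k\times k$ matrices whose $(i,j)$-entry vanishes unless $|i-j|=1$. Their inversion formula [6, Theorem 1.9] reads level $n$ from one entry of a matrix of size $k=n+1$. It ignores all other entries and uses special matrices only, so one might expect a much smaller size to suffice when $d$ is fixed. We show that this depends on the dimension:

1. For $d\ge4$, the size can never be reduced.
2. For $d=3$, it can be reduced except at two geometric sequences of levels, but only by $o(n)$.
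3. For $d=2$, it can be reduced by a constant factor, and by no more than a constant factor.

### 1.1. Invisible tensors

Let $\mathcal L(\mathbb R^d;\mathfrak t(k,\mathbb R))$ be the space of linear maps $M:\mathbb R^d\to\mathfrak t(k,\mathbb R)$. Each such map extends to tensors by
$$\widetilde M(v_1\otimes\cdots\otimes v_n)=M(v_1)\cdots M(v_n).$$
If a series $X\in\prod_{n\ge0}(\mathbb R^d)^{\otimes n}$ with levels $\pi_nX$ has non-zero radius of convergence, its *generating function* $\Phi_X(M)=\sum_n\widetilde M(\pi_nX)$ is defined near $M=0$.

**Question 1.1.** What is the least $k$ such that, for every such $X$, the restriction of $\Phi_X$ to $\mathcal L(\mathbb R^d;\mathfrak t(k,\mathbb R))$ determines $\pi_nX$?

The homogeneous part of $\Phi_X$ of degree $n$ is $\widetilde M(\pi_nX)$. Hence the answer is the number $\kappa_d(n)$ defined next.

**Definition 1.2.** For $n,k\ge1$, the space of *invisible tensors* is
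$$\mathcal N_d(n,k):=\Big\{X\in(\mathbb R^d)^{\otimes n}:\ \widetilde M(X)=0\text{ for all }M\in\mathcal L(\mathbb R^d;\mathfrak t(k,\mathbb R))\Big\}.$$
It decreases with $k$. We set $\kappa_d(n):=\min\{k:\mathcal N_d(n,k)=0\}$.

In this notation, [6, Theorem 1.9 and Corollary 1.10] give $\kappa_d(n)\le n+1$.

### 1.2. Main Theorem

**Theorem 1.3.** *Let $n\ge1$.*

*(i) If $d\ge4$, then $\kappa_d(n)=n+1$.*

*(ii) $\kappa_3(n)=n+1$ if and only if $n=2^j$ or $n=3\cdot2^j$ for some $j\ge0$. The space $\mathcal N_3(n,n)$ has dimension $3$ in the first case and $1$ in the second.*

*(iii) $\kappa_3(n)\ge n-n^{0.999}$ for all sufficiently large $n$.*

*(iv) $\kappa_2(n)=n+1$ if and only if $n\le2$. Moreover,*
$$\frac n5-\frac85\log_2(n+1)\ \le\ \kappa_2(n)-1\ \le\ n-2\Big\lfloor\frac n8\Big\rfloor .$$

Thus, for $d\ge2$, we have $\kappa_d(n)/n\to1$ if and only if $d\ge3$. The exponent in (iii) has not been optimised. We do not determine the true order of $n+1-\kappa_3(n)$, nor the best linear constant for $d=2$.

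Let us compare this with earlier bounds. Invisible tensors are weak polynomial identities in the sense surveyed by Drensky [5]. Alternating tensors give $\kappa_d(n)=n+1$ in the easy range $n\le d$. For fixed $d$, one can substitute $2k$ distinct words of length $\lceil\log_d2k\rceil$ into the Amitsur–Levitzki identity [1], which gives a lower bound of order $n/\log n$. No identity valid for all matrices can give more than $n/2+1$, since $k\times k$ matrices have no identity of degree below $2k$.

Tridiagonal developments have since been used for the moment problem by Zhao [12]. Lotter and Preiß [7] treat the related question of which tensors are spanned by signatures of paths with a given number of segments. We know of no earlier lower bound specific to $\mathfrak t(k,\mathbb R)$.

### 1.3. Consequences for path characteristic functions

For a law $\mu$ on paths, put $\Phi_\mu(M)=\mathbb E_{\gamma\sim\mu}[\widetilde M(S(\gamma))]$, where $S$ is the signature. In [6, §5.2], an expected signature with infinite radius of convergence is recovered from derivatives of $\Phi_\mu$ at the origin in tridiagonal directions. Our lower bounds apply to every formula that uses finitely many such derivatives.

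**Corollary 1.4.**

*(a) Let $k<\kappa_d(n)$ and $N\ge n$. There are finitely supported laws $\mu,\nu$ on piecewise linear paths in $\mathbb R^d$ whose expected signatures differ at level $n$, although the restrictions of $\Phi_\mu$ and $\Phi_\nu$ to $\mathcal L(\mathbb R^d;\mathfrak t(k,\mathbb R))$ have the same Taylor polynomial of degree $N$ at $0$.*

*(b) Let $d\ge3$ and $n=2^j$. There is a group-like element $g$ with infinite radius of convergence such that $\pi_ng\ne0$, while $\widetilde M(g)=I$ for every $M\in\mathcal L(\mathbb R^d;\mathfrak t(k,\mathbb R))$ with $k\le n$. One development into $\mathfrak{so}(3)$, independent of $j$, distinguishes $g$ from $\mathbf 1$.*

The element in (b) is the signature of a pure rough path in the sense of [3]. We do not claim exact agreement of characteristic functions for paths of finite $p$-variation with $p<2$.

### 1.4. Organisation

In §2 we express developments as sums over walks. In §3 we characterise $\mathcal N_d(n,n)$ and prove part (i) of Theorem 1.3. Parts (ii), (iii) and (iv) are proved in §4, §5 and §6 respectively, and Corollary 1.4 in §7.

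## 2. Notations and Nomenclature

### 2.1. Strings

We identify $X\in(\mathbb R^d)^{\otimes n}$ with the multilinear form
$$X(a_1,\dots,a_n)=\langle X,a_1\otimes\cdots\otimes a_n\rangle .$$
A *string* is a finite sequence of vectors, and is also read as their tensor product. Juxtaposition denotes concatenation, and $\bar u$ is the reversal of $u$. The standard basis is $e_1,\dots,e_d$.

### 2.2. Walks

A *walk* of length $n$ is a sequence $w=(w_0,\dots,w_n)$ of integers with $|w_t-w_{t-1}|=1$. It *turns* at time $t$, where $0<t<n$, if $w_{t-1}=w_{t+1}$. The turns cut it into monotone *runs*.

A *labelling* assigns a vector $\ell_j\in\mathbb R^d$ to each edge $\{j,j+1\}$. We write $\ell(w)$ for the string of labels of the edges traversed by $w$. The *multiplicity* of an edge is the number of times it is traversed, in either direction.

### 2.3. Matrices

Let $E^a_b$ be the matrix unit with entry $1$ at $(a,b)$. Every $M\in\mathcal L(\mathbb R^d;\mathfrak t(k,\mathbb R))$ has the form
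$$M(v)=\sum_{j=1}^{k-1}\langle\ell_j,v\rangle\big(E^j_{j+1}-E^{j+1}_j\big).$$
Put $\ell_j=0$ for all other $j$. A walk of length $n$ from $p$ to $q$ has $(n+p-q)/2$ downward steps. Hence, for $1\le p,q\le k$,
$$\widetilde M(X)_{pq}=\pm\sum_{w:\,p\to q}X(\ell(w)),\tag{1}$$
where the sign depends only on $n,p,q$.

Separating the parts of (1) by their degrees in the $\ell_j$ gives the following.

**Lemma 2.1.** *If $X\in\mathcal N_d(n,k)$, then $\sum_wX(\ell(w))=0$ for every labelling, where $w$ ranges over the walks of length $n$ in $\{1,\dots,k\}$ with any prescribed endpoints and edge multiplicities.*

## 3. Straight tensors and dimension at least four

Call $X\in(\mathbb R^d)^{\otimes n}$ *straight* if $X(\ell(w))=0$ for every labelling and every non-monotone walk of length $n$. In general, different walks may cancel in (1). We first show that at size $k=n$ such cancellation produces no further invisible tensors. The folding patterns in (b) below are familiar from the problem of inferring a labelled path graph from a walk [2, 11].

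**Proposition 3.1.** *For $X\in(\mathbb R^d)^{\otimes n}$, the following are equivalent.*

*(a) $X\in\mathcal N_d(n,n)$.*

*(b) $X$ vanishes on all strings of the forms $u\bar uv$, $vu\bar u$ and $vu\bar uuv'$ with $u$ non-empty.*

*(c) $X$ is straight.*

*Proof.* (a)⇒(b). Let $r$ be the length of $u$. Consider walks from $r+1$ that use each of the edges $1,\dots,r$ twice and each of the edges $r+1,\dots,n-r$ once. There is exactly one: it descends to $1$ and then ascends to $n-r+1\le n$. Lemma 2.1 gives $X(u\bar uv)=0$. Reversing the walk gives $X(vu\bar u)=0$.

For the third form we induct on $r$. Label $n-2r$ consecutive edges by $vuv'$. Consider the walks from the left end to the right end that use the edges of $u$ three times each and the others once. Each consists of a monotone passage along $v$, a middle part of length $3r$ confined to the edges of $u$, and a monotone passage along $v'$.

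The middle part has at least three runs. As it is confined, its second run is no longer than its first, and its penultimate run is no longer than its last. So some interior run is shortest, and the label string contains a factor $u'\bar u'u'$, where $u'$ has the length of that run. This length is less than $r$ unless the middle part consists of three runs of length $r$. By induction, the only term that can survive in Lemma 2.1 is $X(vu\bar uuv')$. Hence it vanishes too.

(b)⇒(c). Take a shortest run of a non-monotone walk. According as it is first, last or interior, $\ell(w)$ has the first, second or third form in (b).

(c)⇒(a). A monotone walk of length $n$ visits $n+1$ vertices. So for $k=n$ every term in (1) vanishes. ∎

*Proof of Theorem 1.3(i).* It suffices to construct a non-zero straight tensor of each degree over $\mathbb R^4$.

For $a,b\in\mathbb R^4$, consider the primal and dual Plücker matrices, defined by
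$$P(a,b)=ab^\top-ba^\top,\qquad x^\top Q(a,b)\,y=\det(a,b,x,y).$$
Both are bilinear and alternating in $(a,b)$. The matrix $Q(a,b)$ annihilates $a$ and $b$ on either side. Hence
$$a^\top Q(a,b)=0,\qquad Q(a,b)P(b,a)=0,\qquad P(a,b)Q(b,a)=0.\tag{2}$$
For $n=2m$ and $n=2m+1$ respectively, define
$$F_{2m}=Q(a_1,a_2)\,P(a_3,a_4)\,Q(a_5,a_6)\cdots,\qquad F_{2m+1}=a_0^\top F_{2m},$$
where the product has $m$ factors, alternately $Q$ and $P$.

Evaluate $F_n$ along a non-monotone walk. A turn inside a pair $(a_{2i-1},a_{2i})$ makes that factor zero. If there is no such turn, then a turn between two pairs makes them $(a,b),(b,a)$, and a turn after $a_0$ gives $a_0=a_1$. In both cases $F_n=0$ by (2). So every entry of $F_n$ is a straight tensor.

Finally, $Q(e_1,e_2)=P(e_3,e_4)=E^3_4-E^4_3$, and $e_3^\top(E^3_4-E^4_3)^m\ne0$. Hence some entry of $F_n$ is non-zero. ∎

**Remark 3.2.** The obstruction comes from the entries being real, so that an edge has the same label in both directions. For skew-Hermitian tridiagonal matrices, a label and its complex conjugate act as independent variables. The classical staircase walk, which ascends once and then descends, then recovers level $n$ at size $\lceil n/2\rceil+1$.

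## 4. Classification in dimension three

Throughout this section $d=3$. Define multilinear maps $A_j:(\mathbb R^3)^{2^j}\to\mathbb R^3$ by
$$A_0(a)=a,\qquad A_{j+1}(uv)=A_j(u)\times A_j(v),\tag{3}$$
where $u$ and $v$ have length $2^j$.

**Lemma 4.1.** *The three components of $A_j$ are linearly independent straight tensors of degree $2^j$. The form $\det(A_j(u),A_j(v),A_j(v'))$ is a non-zero straight tensor of degree $3\cdot2^j$.*

*Proof.* By induction, $A_j$ is surjective and $A_j(\bar u)=\pm A_j(u)$. Surjectivity gives the independence and the non-vanishing.

Suppose $A_j$ is straight. If a walk contributes to $A_{j+1}$ or to the determinant, it is monotone on each block of length $2^j$. A turn between two blocks would make their strings $u,\bar u$. The corresponding vectors would be parallel, and the value would be zero. ∎

We now show that there are no other straight tensors. Call a multilinear form $U(b_1,\dots,b_r)$, with $r\ge1$, *admissible* if it vanishes whenever some argument equals all of its neighbours. For $r\ge2$, this means that it vanishes when the first two, the last two, or three consecutive arguments coincide. For $r=1$ it means $U=0$. Straight tensors of degree at least $2$ are admissible by Proposition 3.1.

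**Lemma 4.2.** *Let $U$ be an admissible form on $\mathbb R^3$. Suppose $U=\langle\xi,b_t\rangle\,U'$, where $\xi\in\mathbb R^3$ is fixed and $U'$ does not involve $b_t$. Then $U=0$.*

*Proof.* We may assume $\xi\ne0$ and $r\ge2$. If $t\le2$, setting $b_1=b_2=a$ gives $\langle\xi,a\rangle U'(a,\dots)=0$ for all $a$, so $U'=0$. The case $t\ge r-1$ is symmetric.

Otherwise, apply admissibility to the three consecutive triples containing $t$. They show that $U'$ is alternating in each of the pairs of slots $(t-2,t-1)$, $(t-1,t+1)$ and $(t+1,t+2)$. So $U'$ is alternating in four vectors of $\mathbb R^3$, and vanishes. ∎

**Proposition 4.3.** *Let $X\ne0$ be a straight tensor of degree $n\ge4$ over $\mathbb R^3$. Then $n$ is even, and*
$$X(a_1,\dots,a_n)=Y(a_1\times a_2,\dots,a_{n-1}\times a_n)$$
*for a straight tensor $Y$ of degree $n/2$.*

*Proof.* The form $X$ is alternating in slots $(1,2)$. Suppose it is alternating in each of the pairs $(1,2),\dots,(2i-1,2i)$, where $2i<n$. It then depends on these pairs only through their cross products. Put $r=n-2i-1$. In Steps 1–3 we show that $r\ge1$ and that $X$ is alternating in $(2i+1,2i+2)$.

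**Step 1.** We factor out a determinant. Let $u$ denote the first $2i-2$ arguments. If $r=0$, then $X$ is alternating in its last three slots, so
$$X(u,c,b,a)=\det(c,b,a)\,U(u).\tag{4}$$

If $r\ge1$, fix $u$ and $v$ and write $X(u,c,b,a,a,v)=\langle c\times b,q(a)\rangle$, where $q$ is a vector of quadratic forms. This vanishes for $b=a$, so $q(a)$ is parallel to $a$. The coordinate identities $q_sa_t=q_ta_s$ then give $q(a)=\lambda(a)a$ with $\lambda$ linear. Thus
$$X(u,c,b,a,a,v)=\det(c,b,a)\,U(u;a,v).\tag{5}$$

In both cases $U$ is multilinear, and it depends on $u$ through the $i-1$ cross products of its pairs. It suffices to prove $U=0$. This contradicts $X\ne0$ in case (4), and gives the required alternation in case (5).

For $r\ge1$ and fixed $u$, the form $U(u;\cdot)$ of degree $r$ is admissible. Indeed, if one of its arguments equals its neighbours, the same is true on the left of (5). This settles $r=1$. For $r\ge2$, it shows that $U$ depends on the first two arguments after the semicolon through their cross product.

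**Step 2.** Consider a walk that turns exactly at those of the times $2i-2$ and $2i+1$ which lie in $(0,n)$. At least one does, since $n\ge4$. Its label string is
$$\dots,f,a,b,c,\quad c,b,a,\quad a,b,c,h,\dots$$
The middle triple occupies slots $2i-1,2i,2i+1$. The string is truncated at both ends as necessary, and the labels not displayed are independent. Since $X$ is straight, we may cancel the determinant in (4) or (5) to obtain
$$U(\dots,f\times a,\ b\times c\ ;\ a\times b,\ c,\ h,\dots)=0.\tag{6}$$
Here arguments that do not exist are omitted.

**Step 3.** Fix non-zero vectors $\xi\perp c$. Take any $\eta,\zeta$ with $\det(\eta,\xi,\zeta)\ne0$ and $\langle\zeta,c\rangle\ne0$. Set $a=\eta\times\zeta$ and $b=\xi\times\zeta$, and choose $f$ with $f\times a=\eta$. Then
$$a\times b=\det(\eta,\xi,\zeta)\,\zeta,\qquad b\times c=-\langle\zeta,c\rangle\,\xi .$$
By (6), multilinearity and continuity,
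$$U(\dots,\eta,\xi;\zeta,c,h,\dots)=0\qquad\text{whenever }\xi\perp c.$$
If the slot of $\xi$ or of $c$ is absent, this says $U=0$. If both are present, it says $U=\langle\xi,c\rangle U'$, where $U'$ involves neither vector. Lemma 4.2, applied for each fixed $u$, gives $U=0$.

**Step 4.** By induction on $i$, the degree $n$ is even and $X$ has the stated form for some multilinear $Y$. Take a labelled non-monotone walk of length $n/2$. Subdivide every edge into two edges whose labels have the original label as their cross product. The value of $X$ on the subdivided walk is zero, and it equals the value of $Y$ on the original walk up to sign. So $Y$ is straight. ∎

*Proof of Theorem 1.3(ii).* In degrees $1,2,3$ the straight tensors are the alternating ones, and they form spaces of dimensions $3,3,1$. For $n\ge4$, Propositions 3.1 and 4.3 show that $\mathcal N_3(n,n)$ is zero if $n$ is odd, and embeds in $\mathcal N_3(n/2,n/2)$ if $n$ is even. Iterating gives the upper bounds on the dimensions, and Lemma 4.1 attains them. ∎

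## 5. Asymptotic optimality in dimension three

For most $n$ there is no non-zero straight tensor over $\mathbb R^3$. We therefore place straight tensors in the gaps of a Cantor-like set of times. The remaining times number only $o(n)$, and we use them to prevent the walk from folding back.

Let $C\subset\mathbb R$ be a non-empty finite union of compact intervals. Its *gaps* are the components of $\mathbb R\setminus C$, including the two unbounded ones. Call $C$ *thick* if any two distinct gaps, not both unbounded, are at distance at least the smaller of their lengths. We use the following form of Newhouse's gap lemma [10], and include its proof.

**Lemma 5.1.** *If two thick sets are disjoint, one lies in a gap of the other.*

*Proof.* List the component intervals of both sets from left to right. Group them into maximal consecutive clusters $Z_1,\dots,Z_r$, each belonging to one set. The conclusion holds if $r\le3$, so suppose $r\ge4$.

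Let $U_i$ be the gap of the other set that contains $Z_i$. It is bounded exactly when $1<i<r$. Choose $i$ with $|U_i|$ minimal. Then $U_{i-1}$ and $U_{i+1}$ are gaps of the same set, not both unbounded. Their distance is
$$\operatorname{diam}Z_i<|U_i|\le\min(|U_{i-1}|,|U_{i+1}|),$$
which contradicts thickness. ∎

*Proof of Theorem 1.3(iii).* Put $R=\lceil50\ln n\rceil$, and take $n$ large enough that $n\ge4000R$. We proceed in five steps.

**Step 1.** We partition the time axis. An interval $[s,t]$ carries the steps, or tensor slots, $s+1,\dots,t$.

Declare $[0,n]$ a *node*. Split each node $T$ with $|T|\ge4000R$ into consecutive intervals $T',G,T''$, where $|G|$ is the power of two in $(|T|/500,|T|/250]$, and $|T'|,|T''|$ differ by at most one. Call $G$ *rigid*, and declare $T',T''$ nodes. Then
$$8R<|G|\le0.004|T|,\qquad 0.49|T|\le|T'|,|T''|\le0.4995|T|.\tag{7}$$
The nodes that are not split are the *leaves*. Their lengths lie in $[1960R,4000R)$. The depth $h$ of this binary tree satisfies $0.4995^hn\ge1$, so the number $m$ of leaves satisfies
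$$m\le2^h\le n^{0.9986}.\tag{8}$$

Our tensor will be
$$X=H\cdot\prod_GX_G.\tag{9}$$
Here $X_G$ is a non-zero straight form in the slots of $G$, given by Lemma 4.1, and $H$ is a non-zero form in all the slots of the leaves, to be chosen.

**Step 2.** We group the walks. The points of $R\mathbb Z$ are *grid points*, and the intervals between adjacent grid points are *cells*. A *crossing* is a portion of a walk that joins adjacent grid points without visiting a grid point in between. It stays in one cell and uses each of that cell's $R$ edges an odd number of times.

The crossings contained in a leaf cut it into *pieces*. These are the crossings themselves and the possibly empty *pauses* before, between and after them. A pause contains no crossing, so it visits at most one grid point. Hence every piece stays at distance less than $2R$ from its starting position.

The *skeleton* of a walk records the kind, time interval and endpoints of every piece in every leaf. The walks with a given skeleton are obtained by independently choosing

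- a crossing for each recorded crossing,
- a crossing-free walk for each pause, and
- an arbitrary walk for each rigid interval,

each with the recorded duration and endpoints. Concatenation creates no further crossings inside a leaf, because its pieces meet at grid points.

For a piece $I$, let $\Theta_I(\ell)$ be the sum of the tensors $\ell(w)$ over the choices for that piece. The total contribution of a skeleton to (1) then has the factor
$$\Big\langle H,\ \bigotimes_I\Theta_I(\ell)\Big\rangle.\tag{10}$$

**Step 3.** Call a skeleton *bad* if some piece has duration at least $21R$, or if two of its crossings traverse the same cell. We choose $H$ so that (10) vanishes for every bad skeleton. We use the fact that the values of a vector-valued polynomial span a space of dimension at most its number of monomials.

Suppose $I$ has duration $s\ge21R$. Then $\Theta_I$ is homogeneous of degree $s$ in at most $12R$ scalar variables, so it has at most $2^{s+12R}$ monomials. The span of its values occupies a fraction at most
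$$2^{s+12R}\,3^{-s}\le\big(2^{12}(2/3)^{21}\big)^R<0.9^R$$
of the dimension of $(\mathbb R^3)^{\otimes s}$.

Suppose $I,I'$ are crossings of the same cell, of total duration $s$. Every monomial of $\Theta_I\otimes\Theta_{I'}$ has positive even degree in each of the cell's $R$ labels. The number of such monomials of total degree $s$ is at most $3^s\theta^R$, where
$$\theta=\sum_{\mu=2,4,6,\dots}\binom{\mu+2}{2}3^{-\mu}=\frac12\Big(\frac{27}{8}+\frac{27}{64}\Big)-1=\frac{115}{128}<0.9 .$$
So this span also has relative dimension less than $0.9^R$.

Tensor each of these spans with the full spaces in the remaining leaf slots. This preserves relative dimension. The resulting subspaces are unchanged when positions are translated by $R\mathbb Z$.

A subspace of the first type is specified by a time interval, a kind of piece, a starting position modulo $R$ and a displacement. There are at most $8R^2n^2\le n^4$ of them. One of the second type is specified by two time intervals and two directions, so there are at most $4n^4$. Since $5n^4\,0.9^R\le5/n<1$, these subspaces do not span the whole space. Choose $H\ne0$ orthogonal to all of them.

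Now delete the bad skeletons from (1). Among the remaining walks, those that are not monotone on some rigid interval contribute zero individually. Call the walks that are left *tame*. It remains to show that a tame walk has a large range.

**Step 4.** Fix a tame walk and a leaf $T$ with $c$ crossings. There are $2c+1$ pieces, so $|T|<21R(2c+1)$. A pause between two crossings begins and ends at the same grid point. As no cell is crossed twice, the crossings therefore traverse $c$ consecutive cells in one direction.

Let $J(T)$ be the union of these cells, shortened by $1$ at each end and oriented in the direction of travel. Since $|T|\ge1960R$,
$$|J(T)|=cR-2>|T|/42-R/2-2\ge|T|/50 .$$
The initial and terminal points of $J(T)$ lie within $R$ of the walk's positions at the beginning and end of $T$, respectively. Different leaves give disjoint intervals, because they cross different cells.

**Step 5.** For a node $T$, let $C(T)$ be the union of the intervals $J$ over the leaves in $T$. We prove the following statements by induction from the leaves.

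- (A) These intervals have a common orientation, and follow one another in that direction in the order of time.
- (B) $\operatorname{diam}C(T)\ge|T|/50$.
- (C) If $T$ splits as $T',G,T''$, the gap between $C(T')$ and $C(T'')$ has length within $2R$ of $|G|$.

Step 4 treats the leaves. Next observe that if (A)–(C) hold for a node $T$ and its descendants, then $C(T)$ is thick. Indeed, each bounded gap belongs to a split node $S\subseteq T$. By (7), its length is at most $0.008|S|$. It is flanked by the convex hulls of the sets of the two children of $S$, each of length at least $0.0098|S|$. So its distance from any gap outside the convex hull of $C(S)$ exceeds its length. This covers unbounded gaps. It also covers any pair of bounded gaps, on taking for $S$ one of the two nodes that is not an ancestor of the other.

Now let $T$ split as $T',G,T''$, and assume (A)–(C) below $T$. The sets $C(T')$ and $C(T'')$ are thick and disjoint. Both have diameter at least $0.0098|T|$, while their bounded gaps have length at most $0.008|T|$. So neither lies in a bounded gap of the other. By Lemma 5.1, their convex hulls are disjoint.

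Let $x$ be the terminal point of $C(T')$ and $y$ the initial point of $C(T'')$. The walk is monotone on $G$, so Step 4 gives
$$\big|\,|x-y|-|G|\,\big|\le2R .$$
In particular $|x-y|\le0.008|T|$, which is less than the length of either hull. Hence $x$ and $y$ are the endpoints of the two hulls that face each other. This proves (A) and (C). Statement (B) follows because $|G|-2R\ge|G|/2$.

The walk visits both extreme points of $C([0,n])$. By (A), (C) and (8), their distance is at least
$$\sum_G(|G|-2R)\ \ge\ n-4002Rm\ \ge\ n-n^{0.999}$$
for large $n$. If $k\le n-n^{0.999}$, every tame walk therefore leaves $\{1,\dots,k\}$ and uses an edge labelled $0$. So the non-zero tensor (9) lies in $\mathcal N_3(n,k)$. ∎

## 6. Dimension two

*Proof of Theorem 1.3(iv).* There are three steps.

**Step 1.** We find the cases of equality. Let $\omega(a,b)=\det(a,b)$. The tensors $e_1$ and $\omega$ are straight. A straight tensor of degree $3$ is alternating, hence zero over $\mathbb R^2$.

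A straight tensor over $\mathbb R^2$ is also straight over $\mathbb R^3$. If it is non-zero and has degree $n\ge4$, Proposition 4.3 forces $n$ to be even and the tensor to be a multiple of $\omega^{\otimes n/2}$. But $\omega^{\otimes n/2}$ does not vanish on all strings beginning with $a,b,b,a$. Thus $\kappa_2(n)=n+1$ exactly when $n\le2$.

**Step 2.** We prove the upper bound. For a sequence $\mu=(\mu_1,\dots,\mu_m)$ of positive odd integers, let $\Theta_\mu(\ell)$ be the sum of $\ell(w)$ over the walks from $1$ to $m+1$ with these multiplicities. We claim that $(\mathbb R^2)^{\otimes7}$ is spanned by values of such tensors with $m\le5$.

Let $X$ be orthogonal to all of them. Taking one multiplicity $3$ and four multiplicities $1$ shows that $X$ vanishes whenever three consecutive arguments coincide. If $X\neq0$, consider the lexicographically least word with a non-zero coefficient in $X$. It has no weakly decreasing triple of consecutive letters: the coefficients of all rearrangements of such a triple sum to zero, and the other rearrangements give smaller words. This leaves only
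$$1121212,\qquad1212121,\qquad1212122,\qquad2121212 .$$
So the tensors vanishing on consecutive triples form a space of dimension at most $4$. It contains the tensors
$$v\otimes\omega^{\otimes3}+\omega^{\otimes3}\otimes v',\qquad v,v'\in\mathbb R^2,\tag{11}$$
which are the dimer states of the Majumdar–Ghosh chain [9].

For $\mu=(3,3,1)$, the two walks have strings $aaabbbc$ and $abbaabc$. Pairing their sum with (11) gives $-\omega(a,b)^3\langle v',c\rangle$. Symmetrically, $\mu=(1,3,3)$ detects $v$. So the tensors (11) fill the four-dimensional space, and only the zero tensor among them is orthogonal to both families. Hence $X=0$, proving the claim.

Appending an edge of multiplicity $1$, we span degree $8$ with at most $6$ edges. If $\mu$ ends in $1$, then $\Theta_{\mu\mu'}=\Theta_\mu\otimes\Theta_{\mu'}$, with independent labels. Concatenate $\lfloor n/8\rfloor$ such blocks and complete with edges of multiplicity $1$. This spans degree $n$ with at most $n-2\lfloor n/8\rfloor$ edges, and Lemma 2.1 gives the upper bound.

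**Step 3.** We prove the lower bound. Let $k=\kappa_2(n)$. The coefficients of the polynomials (1) are linear functionals of $X$ with trivial common kernel, so there are at least $2^n$ of them.

There are at most $k^4$ choices of the endpoints and of the interval of edges used. These determine the parity of each multiplicity. For a single used edge, the generating functions of the monomials of odd degree and of positive even degree are
$$\frac{2z}{(1-z^2)^2}\qquad\text{and}\qquad\frac{1+z^2}{(1-z^2)^2}-1 .$$
At $z=2^{-1/2}$ they equal $2^{5/2}$ and $5<2^{5/2}$. Therefore
$$2^n\le k^4\,2^{n/2}\,2^{5(k-1)/2}.$$
Taking logarithms and using $k\le n+1$ completes the proof. ∎

## 7. Measures on paths and on group-like elements

*Proof of Corollary 1.4.* (a) Take $0\ne X\in\mathcal N_d(n,k)$. The product
$$(\exp(e_{i_1})-\mathbf 1)\otimes\cdots\otimes(\exp(e_{i_r})-\mathbf 1)$$
has lowest term $e_{i_1}\otimes\cdots\otimes e_{i_r}$. So these products span the tensor algebra truncated at level $N$. By Chen's identity, each is a linear combination of signatures of piecewise linear paths. Hence $X$ agrees up to level $N$ with a finite sum $\sum_\gamma c_\gamma S(\gamma)$.

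Level zero gives $\sum_\gamma c_\gamma=0$. Put $c=\sum_\gamma c_\gamma^+>0$, and set
$$\mu=c^{-1}\sum_\gamma c_\gamma^+\delta_\gamma,\qquad\nu=c^{-1}\sum_\gamma c_\gamma^-\delta_\gamma .$$
Up to level $N$, their expected signatures differ by $X/c$. The Taylor polynomial of degree $N$ of $\Phi_\mu-\Phi_\nu$ is therefore $\widetilde M(X)/c$, which vanishes on $\mathcal L(\mathbb R^d;\mathfrak t(k,\mathbb R))$.

(b) By (3), the components of $A_j$ are the Lie polynomials
$$L_i^{(0)}=e_i,\qquad L_i^{(j+1)}=\big[L_{i+1}^{(j)},L_{i+2}^{(j)}\big],$$
with indices modulo $3$. Thus $g=\exp(L_1^{(j)})$ is group-like, has infinite radius of convergence, and satisfies $\pi_ng=L_1^{(j)}\ne0$. For tridiagonal $M$ of size at most $n$, Lemma 4.1 and Proposition 3.1 give $\widetilde M(g)=\exp(\widetilde M(L_1^{(j)}))=I$.

Finally, let $B_1,B_2,B_3$ be the standard basis of $\mathfrak{so}(3)$, with $[B_{i+1},B_{i+2}]=B_i$. Set $M(e_i)=B_i$ for $i\le3$ and $M(e_i)=0$ otherwise. Then $\widetilde M(L_i^{(j)})=B_i$ for every $j$, so $\widetilde M(g)=\exp(B_1)\ne I$. ∎
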